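# SEPARATING DOMINO-PARITY INEQUALITIES IN PLANAR GRAPHS WITHOUT FLOWS

Claude

*Autonomous unpublished manuscript*

The *domino-parity* inequalities are cutting planes for the *Symmetric Travelling Salesman Problem* that include the comb inequalities. Letchford (2000) proved that they can be separated exactly in $\mathcal O(n^3)$ time, where $n$ is the number of vertices, for points of the subtour elimination polytope with planar support graph. His algorithm solves a minimum cost flow problem for each pair of vertices of the planar dual, and its time bound relies on a linear-time shortest path algorithm for planar graphs.

We give an elementary proof of the same theorem that needs neither tool. Three *distinct* paths of the dual can be used in place of three *disjoint* ones, and the relevant paths are so few that depth-first search lists them all in $\mathcal O(n^3)$ time.

*Key words.* Travelling salesman problem, domino-parity inequalities, separation algorithm, planar duality.

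## 1. Introduction.

The *Symmetric Travelling Salesman Problem* (STSP) asks for a cheapest Hamiltonian cycle, or *tour*, in a complete graph $G=(V,E)$ on $n\ge 3$ vertices. For $S\subseteq V$, write $E(S)$ for the edges inside $S$ and $\delta(S)$ for the *cut* formed by the edges leaving $S$. A cut may be empty. For disjoint $A,B\subseteq V$, write $E(A:B)$ for the edges joining $A$ to $B$. For $X\subseteq E$, put $x(X)=\sum_{e\in X}x_e$. Following Dantzig, Fulkerson and Johnson (1954), tours are the integer solutions of

$$x(\delta(i))=2\qquad(i\in V),\tag{1}$$

$$x(E(S))\le |S|-1\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$x_e\ge 0\qquad(e\in E).\tag{3}$$

The real solutions form the *subtour elimination polytope* $\mathrm{SEP}(n)$. The degree equations (1) give

$$x(\delta(S))=2|S|-2x(E(S)),\tag{4}$$

so (2) amounts to $x(\delta(S))\ge2$. The *support graph* of a point $x^*$ is $G^*=(V,E^*)$, where $E^*=\{e:x^*_e>0\}$. To *separate* a class of inequalities is to find a member violated by $x^*$, or to determine that there is none.

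For the comb inequalities of Grötschel and Padberg (1979), a recent preprint of Finet and Drouin-Touchette (2026) shows that separation is $\mathcal{NP}$-hard, using nonplanar support graphs. Planarity is known to help. Building on the *dominoes* of Applegate et al. (1995), Fleischer and Tardos (1999) treated maximally violated combs in the planar case. Letchford (2000) then introduced the larger class of *domino-parity* (DP) inequalities. His main result, Theorem 3 of that paper, separates them in $\mathcal O(n^3)$ time when $x^*\in\mathrm{SEP}(n)$ and $G^*$ is planar.

Letchford's algorithm has two phases. The first finds, for each pair of vertices of the planar dual, three edge-disjoint paths between them of least total length. The second finds a shortest odd closed walk in an auxiliary graph. The first phase is the demanding one. It needs a topological argument relating dominoes to triples of paths, a further argument for paths that touch, and $\mathcal O(n^2)$ minimum cost flow computations. Each flow must be found in linear time, which calls for the separator-based shortest path algorithm of Henzinger et al. (1997).

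The later treatments known to us keep the disjoint-path computation. These include the implementations of Boyd, Cockburn and Vella (2007) and of Cook, Espinoza and Goycoolea (2007), who prune the search for dominoes. General-purpose methods lose a logarithmic factor: both Dijkstra's algorithm and the single-source disjoint-path algorithm of Bilò et al. (2021) give a bound of $\mathcal O(n^3\log n)$.

We prove Letchford's theorem with a first phase that just lists the paths of length less than 2 and keeps the three shortest for each pair of ends. Two observations make this work, and both come from the fact that every cycle of the dual has length at least 2.

- Three distinct paths with common ends and total length less than 4 yield a domino, however they overlap.
- The dual has only $\mathcal O(n^3)$ paths of length less than 2.

Planarity is used only to bound the size of $G^*$ and to identify cuts with even subgraphs of the dual.

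Several ingredients are borrowed. The passage to the dual, the description of useful dominoes by three paths, and the auxiliary graph are Letchford's; we prove what we need of them. The symmetry between the three parts of a domino is known (see Boyd et al. 2007, Cook et al. 2007). Counting by cutting into pieces shorter than half the girth is a known way to bound the number of light cycles (Subramanian 1995; see also Fenner, Gurjar and Thierauf 2016). The method for odd closed walks is standard (Barahona and Mahjoub 1986, Gerards and Schrijver 1986). Our contribution is the removal of the disjointness requirement, the resulting enumeration, and a short non-topological proof of the three-path description.

Section 2 puts the DP inequalities in a convenient form, and §3 proves the theorem. Section 4 treats the graphical TSP, and §5 contains some closing remarks.

## 2. Domino-parity inequalities.

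We write $\oplus$ for symmetric difference. Note that $\delta(S)\oplus\delta(T)=\delta(S\oplus T)$, and that $x(X\oplus Y)\le x(X)+x(Y)$ when $x\ge0$.

DEFINITION (Letchford 2000). A *domino* is a pair $\{A,B\}$ such that $A$, $B$ and $C=V\setminus(A\cup B)$ partition $V$ into three nonempty sets. Take an odd number $p$ of dominoes $\{A_j,B_j\}$ and a *handle* $H$ with $\emptyset\ne H\subsetneq V$. Put

$$F=\delta(H)\oplus E(A_1:B_1)\oplus\dots\oplus E(A_p:B_p),$$

and let $\mu_e$ count how many of the sets $F,E(A_1:B_1),\dots,E(A_p:B_p)$ contain $e$. The associated *DP inequality* is

$$x(E(H))+\sum_{j=1}^p x(E(A_j\cup B_j))-\sum_{e\in E}\lfloor\mu_e/2\rfloor x_e\le |H|+\sum_{j=1}^p|A_j\cup B_j|-\frac{3p+1}2.\tag{5}$$

Let $\Delta_j=E(A_j:B_j)\oplus\delta(C_j)$. This is the set of edges joining different parts of $\{A_j,B_j,C_j\}$. Double (5), substitute (4), and use the fact that $\mu_e$ is odd exactly on $\delta(H)$. We obtain

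$$x(F)+\sum_{j=1}^p\bigl(x(\Delta_j)-3\bigr)\ge1,\tag{6}$$

whose slack is twice that of (5) whenever (1) holds. The definition of $F$ can be rewritten as

$$F\oplus\Delta_1\oplus\dots\oplus\Delta_p=\delta(H\oplus C_1\oplus\dots\oplus C_p).\tag{7}$$

For a tour, the left side of (6) is nonnegative, and it is odd because a tour crosses the cut (7) an even number of times. So (6) is valid.

Now fix $x^*\in\mathrm{SEP}(n)$. The *weight* of a DP inequality is the left side of (6) at $x^*$. The inequality is violated exactly when its weight is less than 1, and a smaller weight means a larger violation. Put $\delta^*(S)=\delta(S)\cap E^*$ and $E^*(A:B)=E(A:B)\cap E^*$. From here on, cuts are taken in $G^*$.

For $k\ge2$, a *$k$-cut* is the set $D$ of edges of $G^*$ joining different parts of a given partition of $V$ into $k$ nonempty sets. Adding the inequalities $x^*(\delta(S))\ge2$ over the parts shows that

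$$x^*(D)\ge k\qquad\text{for every $k$-cut }D.\tag{8}$$

In particular, $G^*$ is connected.

DEFINITION. A *system* consists of a set $K\subseteq E^*$ and an odd number of 3-cuts $D_1,\dots,D_p$ such that $K\oplus D_1\oplus\dots\oplus D_p$ is a cut. Its *weight* is $x^*(K)+\sum_j(x^*(D_j)-3)$.

By (8), every term of this weight is nonnegative.

LEMMA 1. *Each DP inequality gives a system of the same weight. Conversely, a system can be turned into a DP inequality of the same weight in $\mathcal O(pn^2)$ time.*

PROOF. Given an inequality, take $K=F\cap E^*$ and $D_j=\Delta_j\cap E^*$, and apply (7).

Given a system, find $U$ with $K\oplus D_1\oplus\dots\oplus D_p=\delta^*(U)$ by a search of $G^*$. Name the parts of $D_j$ as $A_j,B_j,C_j$ and put $H=U\oplus C_1\oplus\dots\oplus C_p$. If $H$ is $\emptyset$ or $V$, exchange the names $B_1$ and $C_1$. This turns $H$ into $A_1$ or its complement, which is a legitimate handle. Now (7) gives $F\cap E^*=K$, so the weights agree. Each coefficient of (5) takes $\mathcal O(p)$ time to compute. ∎

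## 3. The separation algorithm.

Suppose now that $G^*$ is planar. Fix an embedding and let $\bar G$ be the dual, a multigraph with $\mathcal O(n)$ vertices and edges. We identify its edges with $E^*$ and call $x^*_e$ the *length* of $e$. All paths and cycles below lie in $\bar G$ and have no repeated vertices. We identify them with their edge sets. Loops and pairs of parallel edges count as cycles.

For $X\subseteq E^*$, let $\partial X$ be the set of vertices of $\bar G$ with odd degree in $X$. Thus $\partial(X\oplus Y)=\partial X\oplus\partial Y$. We use the classical duality theorem for connected plane graphs (see Diestel 2017, §§1.9 and 4.6):

$$X\text{ is a cut of }G^*\iff\partial X=\emptyset.\tag{9}$$

Every cycle is therefore a nonempty cut, and has length at least 2. The symmetric difference of two distinct paths with the same ends is also a nonempty cut. Hence

$$x^*(P)+x^*(P')\ge2\qquad\text{for distinct paths $P,P'$ with the same ends.}\tag{10}$$

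Call a path *short* if its length is less than 2. The next two lemmas pass from 3-cuts to triples of paths and back.

LEMMA 2. *If $D$ is a 3-cut with $x^*(D)<4$, then $\partial D$ consists of two vertices $s$ and $t$, and $D$ is the disjoint union of three short $(s,t)$-paths.*

PROOF. Let $A,B,C$ be the parts. Then $D$ is the disjoint union of $Z=\delta^*(C)$ and $Q=E^*(A:B)$. Since $x^*(D)<4$, the set $D$ cannot contain two disjoint nonempty cuts. This has three consequences:

- $Z$, which by (9) is a disjoint union of cycles, is a single cycle.
- $Q$ contains no cycle.
- $Q\neq\emptyset$, since otherwise $\delta^*(A)$ and $\delta^*(B)$ would be disjoint.

Moreover, $Q\oplus E^*(A:C)=\delta^*(A)$, so $\partial Q=\partial E^*(A:C)$. As $E^*(A:C)\subseteq Z$, the vertices of $\partial Q$ lie on $Z$.

By repeatedly removing a path between two leaves, split the forest $Q$ into paths whose ends are in $\partial Q$. Compare such a path $P$ with the shorter arc of $Z$ between its ends. By (10),

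$$x^*(P)+\tfrac12x^*(Z)\ge2.$$

Two such paths would give $x^*(Q)+x^*(Z)\ge4$. So $Q$ is a single path, say from $s$ to $t$, and $\partial D=\partial Q=\{s,t\}$. The three paths are $Q$ and the two arcs of $Z$ from $s$ to $t$. Each is short, since the other two have total length at least 2. ∎

LEMMA 3. *Let $P_1,P_2,P_3$ be distinct $(s,t)$-paths, not necessarily disjoint, of total length $L<4$. In $\mathcal O(n)$ time one can find a 3-cut $D$ and a set $R\subseteq E^*$ with*

$$\partial(D\oplus R)=\{s,t\}\qquad\text{and}\qquad x^*(D)+x^*(R)\le L.$$

*In particular, $L\ge3$.*

PROOF. Let $D$ consist of the edges that lie in one or two of the paths, and $R$ of those that lie in two or three. Checking edge by edge gives $D\oplus R=P_1\oplus P_2\oplus P_3$ and $x^*(D)+x^*(R)\le L$. It remains to show that $D$ is a 3-cut.

By (9), $P_1\oplus P_2=\delta^*(S)$ and $P_1\oplus P_3=\delta^*(T)$ for some sets $S,T$, which a search of $G^*$ finds. Clearly $D=\delta^*(S)\cup\delta^*(T)$. So $D$ is the $k$-cut whose parts are the nonempty sets among

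$$S\cap T,\qquad S\setminus T,\qquad T\setminus S,\qquad V\setminus(S\cup T).$$

The two cuts are nonempty and distinct, so $k\ge3$. By (8), $k\le x^*(D)\le L<4$. Hence $k=3$. ∎

Since overlaps are allowed, the best triple for $s$ and $t$ consists simply of the three shortest $(s,t)$-paths. By Lemma 2 we need only look at short ones, and we can afford to look at them all.

LEMMA 4. *For each vertex $s$ of $\bar G$, there are $\mathcal O(n^2)$ short paths starting at $s$. Their ends and lengths can be listed in $\mathcal O(n^2)$ time.*

PROOF. Let $e_1,\dots,e_k$ be a short path from $s$ to $t\ne s$. Choose the largest $i\le k$ such that the part before $e_i$ has length less than 1. The part after $e_i$ then also has length less than 1: either it is empty, or $e_1,\dots,e_i$ has length at least 1. By (10), a path of length less than 1 is determined by its ends. So the whole path is determined by $t$, the edge $e_i$ and its direction. This leaves $\mathcal O(n^2)$ possibilities.

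To list the paths, sort the edges at each vertex by length and run a depth-first search over paths, starting from the trivial path at $s$. At the end of the current path, scan the incident edges in sorted order. Skip the edge just used, and stop at the first edge that would bring the length to 2 or more. Extend the path recursively by each of the other edges scanned.

An extension never revisits a vertex, as that would close a cycle of length less than 2. So the search generates exactly the short paths from $s$, once each. At most two scanned edges per path fail to give an extension. Storing each path as its last edge and a pointer to its parent, we spend constant time per path. ∎

We now build a multigraph $M$ on the vertices of $\bar G$. It contains the edges of $\bar G$, with their lengths, and these are called *even*. Suppose that $s$ and $t$ are joined by at least three short paths, and that the three shortest have total length $L(s,t)<4$. Then $M$ also has an *odd* edge $st$ of length $L(s,t)-3$, stored together with these three paths. All lengths are nonnegative by Lemma 3. A closed walk in $M$ is *odd* if it traverses odd edges an odd number of times.

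THEOREM 1. *Let $x^*\in\mathrm{SEP}(n)$ and let $G^*$ be planar.*

(a) *If some DP inequality has weight $w<1$, then $M$ has an odd closed walk of length at most $w$.*

(b) *An odd closed walk of length $w$ with $m$ edges can be turned, in $\mathcal O(mn^2)$ time, into a DP inequality of weight at most $w$.*

PROOF. (a) Lemma 1 gives a system $K,D_1,\dots,D_p$ of weight $w$. All terms of the weight are nonnegative, so $x^*(D_j)<4$ for each $j$. By Lemma 2, $\partial D_j=\{s_j,t_j\}$, and $M$ has an odd edge $s_jt_j$ of length at most $x^*(D_j)-3$.

Take these $p$ odd edges, with repetitions, together with the even edges in $K$. Their total length is at most $w$. They meet every vertex an even number of times, since $\partial(K\oplus D_1\oplus\dots\oplus D_p)=\emptyset$ by (9). So they split into closed walks. As $p$ is odd, one of these walks is odd.

(b) Let the walk have odd edges $s_1t_1,\dots,s_pt_p$ and even edges $f_1,\dots,f_q$, listed with repetitions. Apply Lemma 3 to the paths stored with $s_jt_j$ to obtain $D_j$ and $R_j$. Put

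$$K=\{f_1\}\oplus\dots\oplus\{f_q\}\oplus R_1\oplus\dots\oplus R_p.$$

We have $\partial(D_j\oplus R_j)=\{s_j,t_j\}$ and the walk is closed, so $\partial(K\oplus D_1\oplus\dots\oplus D_p)=\emptyset$. By (9) we have a system. Its weight is at most

$$\sum_{i=1}^q x^*_{f_i}+\sum_{j=1}^p\bigl(x^*(R_j)+x^*(D_j)-3\bigr)\le\sum_{i=1}^q x^*_{f_i}+\sum_{j=1}^p\bigl(L(s_j,t_j)-3\bigr)=w.$$

Now apply Lemma 1. ∎

Letchford's theorem follows. As usual, an arithmetic operation or comparison takes unit time.

THEOREM 2. *Given $x^*\in\mathrm{SEP}(n)$ with planar support graph, one can find a most violated DP inequality, or determine that none is violated, in $\mathcal O(n^3)$ time.*

PROOF. Read off $G^*$ and construct $\bar G$; a planar embedding can be found in linear time (Hopcroft and Tarjan 1974). Run the search of Lemma 4 from each vertex $s$, keeping the three shortest paths found to each $t$. Writing out a kept path takes $\mathcal O(n)$ time, so $M$ is built in $\mathcal O(n^3)$ time.

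Make two copies $v_0,v_1$ of each vertex $v$ of $M$. Replace each even edge $uv$ by $u_0v_0$ and $u_1v_1$, and each odd edge $uv$ by $u_0v_1$ and $u_1v_0$, keeping the lengths. Odd closed walks through $v$ correspond to walks from $v_0$ to $v_1$. The array version of Dijkstra's algorithm takes $\mathcal O(n^2)$ time for each $v$. So in $\mathcal O(n^3)$ time we find a shortest odd closed walk, with $\mathcal O(n)$ edges, or learn that there is no odd closed walk.

If there is none of length less than 1, then no DP inequality is violated, by Theorem 1(a). Otherwise Theorem 1(b) gives a violated inequality in $\mathcal O(n^3)$ time, and by (a) no DP inequality has smaller weight. ∎

## 4. Application to the graphical TSP.

In the *Graphical Travelling Salesman Problem* (Cornuéjols, Fonlupt and Naddef 1985), $G$ is any connected simple graph, and the salesman's closed walk may repeat vertices and edges. The degree equations are then lost. The DP inequalities are taken in the form (6), which is inequality (17) of Letchford (2000), and the validity argument given after (7) still applies. Letchford extended his separation result to this setting, and our proof covers it too.

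THEOREM 3. *Suppose that $x^*\ge0$, that $x^*(\delta(S))\ge2$ for all $\emptyset\ne S\subsetneq V$, and that $G^*$ is planar. Then the inequalities (6) can be separated in $\mathcal O(n^3)$ time.*

PROOF. The degree equations served only to obtain the inequalities $x^*(\delta(S))\ge2$, which are now assumed, and to pass between (5) and (6). The rest of §§2 and 3 used neither those equations nor the completeness of $G$. ∎

## 5. Discussion.

The proof is governed by two thresholds. A total length below 4 leaves no room for a fourth part (Lemma 3), or for a second path in $E^*(A:B)$ (Lemma 2). A length below 2 means that a path consists of one edge and two pieces that are determined by their ends (Lemma 4). Once the dual has been constructed, the algorithm needs only sorting, graph search and Dijkstra's algorithm.

The hypotheses and the time bound are those of Letchford's theorem. We have not implemented the method, and make no claim about its practical speed. Two questions suggest themselves.

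- Can planar DP separation be done in subcubic time? Both the listing of short paths and the search for an odd closed walk would have to be improved.
- Can the argument be adapted to support graphs on a fixed surface? Cycles of the dual need not be cuts there, so (9) and (10) would both need substitutes.
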